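# Runge-Kutta methods in optimal control at degenerate and nonisolated minimizers

Claude

*Autonomous unpublished manuscript*

**Summary.** Error bounds are obtained for Runge-Kutta discretizations of smooth control problems whose second variation need not be coercive. We assume the strengthened Legendre condition on a compact, strictly locally minimizing set of continuous controls. Controllable terminal equality constraints are allowed. For unconstrained controls and a scheme with positive weights and order $\kappa$ for optimal control, the error in the cost is $O(h^\kappa)$. The error in the state, costate, and recovered control is $O(h^\kappa+\omega(ch^\kappa))$, where $\omega$ measures the growth of the cost. If the minimizer is isolated and the scheme has order exactly $\kappa$ on linear equations, this bound is attained, up to constants, among finitely many equivalent formulations of the problem.

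*Mathematics Subject Classification:* 49M25, 65L06

## 1. Introduction

We determine how fast Runge-Kutta discretizations of a control problem converge when the second variation is not coercive. This happens when the final time is a conjugate time, or when the minimizers are not isolated, for instance because of a symmetry. Hager [10, Thm. 2.1] proved that, under coercivity and without control constraints, a scheme with positive weights and order $\kappa$ for optimal control has error $O(h^\kappa)$. We keep his discretization and retain only two consequences of coercivity: the strengthened Legendre condition and strict local minimality. The latter is required of a compact set of continuous controls rather than of a single control. We also allow controllable terminal equality constraints.

Under these assumptions the optimal cost converges with the full order $\kappa$, while the rate for the minimizers is governed by the growth of the cost. Growth with exponent $q\ge2$ gives order $\kappa/(q-1)$. The case $q=2$ contains the estimate of [10] and extends it to nonisolated minimizers. For analytic data the rate is always algebraic, while for $C^\infty$ data it can be logarithmic. For an isolated minimizer and a scheme of order exactly $\kappa$ on linear equations, we prove a matching lower bound after adding three states that leave the continuous cost unchanged. An example shows that the Legendre condition cannot be omitted.

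The order conditions of [10] were extended to all orders by Bonnans and Laurent-Varin [2], and their connection with symplectic integration is surveyed in [14]. The higher-order estimates for minimizers of nonlinear problems that we know of, such as [4], [7], and [12], assume coercivity or a related stability property. For Euler's scheme, strong metric subregularity suffices [5], and fractional rates are known for linear bang-bang problems [11]. Convergence without a rate is treated in [15]. High-order bounds for value functions appear in [9], under an assumption on the approximation of measurable controls.

Our analysis uses the transformed adjoint system of [10], but does not invert the linearized optimality system, which may be singular. We compare continuous and discrete extremals that have the same initial costate. Up to $O(h^{2\kappa})$, their costs differ by a function of that costate whose *Lipschitz constant* is $O(h^\kappa)$. This is related to the link between the accuracy of a symplectic map and that of its generating function [13]. The idea of balancing a Lipschitz perturbation against growth comes from perturbation theory [3, Prop. 4.32].

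Section 2 states the main theorem. Section 3 proves convergence of discrete minimizers, Sect. 4 compares extremals, and Sect. 5 derives the error estimate. The lower bound is in Sect. 6 and examples are in Sect. 7. Section 8 treats control constraints.

## 2. The problem and the main theorem

The control problem is

$$
\begin{aligned}
&\text{minimize } C(x(1))\\
&\text{subject to } x'=f(x,u),\quad u(t)\in U \text{ a.e. in } [0,1],\quad x(0)=a,\quad G(x(1))=0.
\end{aligned}\tag{1}
$$

Here $x(t)\in\mathbf R^n$, $u\in L^\infty$, $U\subset\mathbf R^m$ is closed and convex, and $G:\mathbf R^n\to\mathbf R^l$. The problem of [10] is the case $l=0$. We write $J(u)$ for the cost of $u$, and call $u$ feasible if all the constraints hold. Costates, multipliers, and gradients are row vectors. We set $z=(x,\psi)$ and $H(z,u)=\psi f(x,u)$. The closed ball with center $y$ and radius $r$ is $B_r(y)$, and $c$ denotes positive constants that do not depend on the mesh.

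**Minimality.** *$\mathcal S$ is a nonempty set of continuous feasible controls, compact in $L^\infty$, on which $J$ has a constant value $J^*$. For some $\rho>0$, every feasible $u\notin\mathcal S$ within $L^\infty$ distance $\rho$ of $\mathcal S$ has $J(u)>J^*$.*

The state associated with $u^*\in\mathcal S$ is denoted $x^*$.

**Smoothness.** *For an integer $\kappa\ge2$, the derivatives of $f$ through order $\kappa$ are Lipschitz near $\{(x^*(t),u^*(t)):u^*\in\mathcal S,\ 0\le t\le1\}$, and those of $C$ and $G$ are Lipschitz near $\{x^*(1):u^*\in\mathcal S\}$.*

**Controllability.** *For each $u^*\in\mathcal S$ there is a continuous $m\times l$ matrix function $v$ such that $u^*(t)$ is interior to $U$ on the support of $v$, and $\nabla G(x^*(1))Y(1)=I$, where*
$$Y'=\nabla_xf(x^*,u^*)Y+\nabla_uf(x^*,u^*)v,\qquad Y(0)=0.$$

This assumption is void if $l=0$. If $U=\mathbf R^m$, it says that the linearized terminal constraint is onto. By the multiplier rule, each $u^*\in\mathcal S$ has a unique multiplier $\nu^*=-\nabla C(x^*(1))Y(1)$ and costate $\psi^*$ satisfying

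$$\psi'=-\nabla_xH(z,u),\qquad \psi(1)=\nabla(C+\nu G)(x(1)),\tag{2}$$

$$\nabla_uH(z(t),u(t))(w-u(t))\ge0\quad\text{for all } w\in U,\ t\in[0,1].\tag{3}$$

Our only second-order assumption is pointwise.

**Legendre Condition.** *For some $\alpha>0$, we have $w^{\mathsf T}\nabla_{uu}H(z^*(t),u^*(t))w\ge\alpha|w|^2$ for all $w\in U-U$, $t\in[0,1]$, and $u^*\in\mathcal S$.*

Let $h=1/N$ and $t_k=kh$. An $s$-stage scheme has the form

$$x_{k+1}=x_k+h\sum_i b_if(y_{ki},u_{ki}),\qquad y_{ki}=x_k+h\sum_j a_{ij}f(y_{kj},u_{kj}).\tag{4}$$

For implicit schemes we take the locally unique stage values near $x_k$. The discrete problem is

$$\text{minimize } J_h(u)=C(x_N)\quad\text{subject to (4)},\quad x_0=a,\quad G(x_N)=0,\quad u_{ki}\in U.\tag{5}$$

If all $b_i>0$, put $\bar a_{ij}=b_j-b_ja_{ji}/b_i$. The transformed adjoint system of [10] is

$$
\begin{aligned}
\psi_{k+1}&=\psi_k-h\sum_i b_i\chi_{ki}\nabla_xf(y_{ki},u_{ki}),\\
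\chi_{ki}&=\psi_k-h\sum_j\bar a_{ij}\chi_{kj}\nabla_xf(y_{kj},u_{kj}).
\end{aligned}\tag{6}
$$

The first-order conditions for (5) consist of (6), the condition $\psi_N=\nabla(C+\nu G)(x_N)$, and (3) at each stage $(y_{ki},\chi_{ki},u_{ki})$. The scheme has *order $\kappa$ for optimal control* if the partitioned Runge-Kutta method with coefficients $a_{ij}$, $\bar a_{ij}$, $b_i$ has order $\kappa$. Explicit conditions are given in [10, Table 1] and [2].

Fix $0<r\le\rho$. Let $\mathcal N_0$ be the set of feasible controls within $L^\infty$ distance $r$ of $\mathcal S$. Let $\mathcal N_h$ be the set of controls feasible in (5) for which $\max_{k,i}|u_{ki}-u^*(t_k)|\le r$ for some $u^*\in\mathcal S$. The *modulus of growth* is the nondecreasing function

$$\omega(\eta)=\sup\{d(u):u\in\mathcal N_0,\ J(u)-J^*\le\eta\,d(u)\},\qquad d(u)=\min_{u^*\in\mathcal S}\|u-u^*\|_{L^2}.\tag{7}$$

**Theorem 2.1.** *Assume Minimality, Smoothness, Controllability, and the Legendre Condition. Let $U=\mathbf R^m$, let the scheme have positive weights and order $\kappa$ for optimal control, and let $r$ be sufficiently small. Then $\omega(\eta)\to0$ as $\eta\to0$, and the following holds for all sufficiently small $h$.*

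*The cost $J_h$ attains its minimum over $\mathcal N_h$. Each minimizer $u^h$ is a local minimizer of (5), has a unique multiplier $\nu^h$ and costate $\psi^h$, and satisfies*

$$|J_h(u^h)-J^*|\le ch^\kappa.\tag{8}$$

*Moreover, for some $u^*\in\mathcal S$,*

$$
\begin{aligned}
|\nu^h-\nu^*|+\max_{0\le k\le N}\Big(|x_k^h-x^*(t_k)|+|\psi_k^h-\psi^*(t_k)|&+|\mathbf u(x_k^h,\psi_k^h)-u^*(t_k)|\Big)\\
&\le c\big(h^\kappa+\omega(ch^\kappa)\big),
\end{aligned}\tag{9}
$$

*where $\mathbf u(x_k^h,\psi_k^h)$ is the local minimizer of $H(x_k^h,\psi_k^h,\cdot)$ near $u^*(t_k)$.*

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, the right side of (9) can be replaced by $ch^{\kappa/(q-1)}$ in each of the following cases.*

(a) *$J(u)-J^*\ge\gamma\,d(u)^q$ on $\mathcal N_0$, where $\gamma>0$ and $q\ge2$.*

(b) *$f$, $C$, and $G$ are real analytic. Here $q\ge2$ is a number that depends on the problem and on $\mathcal S$, but not on the scheme.*

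*Remark 2.3.* Coercivity implies the Legendre Condition and (a) with $q=2$ and $\mathcal S=\{u^*\}$ (see [6] and [10, (34)]). Thus (9) contains the error estimate of [10, Thm. 2.1]. That theorem also says that the discrete minimizer is strict, which we do not assert in the present generality.

## 3. Convergence of discrete minimizers

From now on the four assumptions hold, $b_i>0$, and $\sum b_i=1$. Unless stated otherwise, $U$ is any closed convex set. Using cutoff functions, we may suppose that $f$, $C$, and $G$ have compact support and satisfy Smoothness everywhere. By Lemma 3.1 below, this does not affect the problems on $\mathcal N_0$ and $\mathcal N_h$ when $r$ and $h$ are small.

A function $v$ that serves for one element of $\mathcal S$ serves for all nearby elements, after multiplication by a matrix close to $I$. By compactness, and after decreasing $\rho$, we may assume that $v$ and $\nu^*$ are bounded uniformly over $\mathcal S$, and that $B_\rho(u^*(t))\subset U$ on the support of $v$.

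Divide $[t_k,t_{k+1})$ into intervals of lengths $b_1h,\dots,b_sh$, and identify a discrete control with the step function equal to $u_{ki}$ on the $i$-th interval. Put $\mathcal X_h(u)=x_N$. Let $z_h(u,\lambda)$ be the step function with values $(y_{ki},\chi_{ki})$ given by (4) and (6) with $x_0=a$ and $\psi_N=\lambda$. For continuous $w$, let $I_hw=w(t_k)$ on $[t_k,t_{k+1})$.

The value $h=0$ refers to the continuous problem. Thus $\mathcal X_0(u)=x(1)$, $z_0(u,\lambda)=(x,\psi)$ with $\psi(1)=\lambda$, and $I_0w=w$. For every $h\ge0$, the set $\mathcal N_h$ consists of the feasible elements of the convex sets

$$T_h(\bar u)=\{u:\ u(t)\in U\cap B_r(I_h\bar u(t))\text{ a.e.}\},\qquad\bar u\in\mathcal S,$$

where $u$ is a discrete control if $h>0$.

**Lemma 3.1.** *For small $h\ge0$, and for $\lambda,\bar\lambda$ in a bounded set,*

$$\lambda\,\mathcal X_h'(u)w=\int_0^1\nabla_uH(z_h(u,\lambda),u)\,w\,dt,\tag{10}$$

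$$\|z_h(u,\lambda)-z_h(\bar u,\bar\lambda)\|_{L^\infty}+|\mathcal X_h(u)-\mathcal X_h(\bar u)|\le c\big(\|u-\bar u\|_{L^2}+|\lambda-\bar\lambda|\big),\tag{11}$$

$$\|z_h(u,\lambda)-z_0(u,\lambda)\|_{L^\infty}+|\mathcal X_h(u)-\mathcal X_0(u)|\le ch.\tag{12}$$

*Consequently, $\mathcal X_h'$ is Lipschitz on $L^\infty$ uniformly in $h$, and $\mathcal X_h'=\mathcal X_0'+O(h)$ on discrete controls.*

*Proof.* Formula (10) is the usual gradient formula; see [10, (27)] and [14, Lem. 2.5]. Let $\delta x$ be the first-order change in the state caused by $w$. For $h=0$, integrate $(\psi\,\delta x)'=\nabla_uH\,w$. For $h>0$, put $F_i=\nabla_xf\,\delta y_{ki}+\nabla_uf\,w_{ki}$ and $\phi_i=-\chi_{ki}\nabla_xf$, with derivatives taken at stage $i$. Then (4) and (6) give

$$\psi_{k+1}\delta x_{k+1}-\psi_k\delta x_k=h\sum_i b_i(\chi_{ki}F_i+\phi_i\delta y_{ki})+h^2\sum_{i,j}(b_ib_j-b_i\bar a_{ij}-b_ja_{ji})\phi_jF_i.$$

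The last sum vanishes, and $\chi_{ki}F_i+\phi_i\delta y_{ki}=\nabla_uH\,w_{ki}$. Summing over $k$ gives (10).

Since $b_i>0$, we have $h\sum_{k,i}|u_{ki}-\bar u_{ki}|\le c\|u-\bar u\|_{L^2}$. Gronwall's inequality, applied forward to the state and backward to the costate, gives (11).

The stage values are within $O(h)$ of the grid values, and

$$\int_{t_k}^{t_{k+1}}f(x_k,u(t))\,dt=h\sum_i b_if(x_k,u_{ki}).$$

Hence $x_k$ and $x(t_k)$ satisfy the same recursion up to $O(h^2)$. The same is true of the costates, and Gronwall's inequality gives (12). □

**Lemma 3.2.** *Let $u^*\in\mathcal S$, and let $u$ take values in $U$. If $h\ge0$ and $\|u-u^*\|_{L^\infty}$ are small enough, then $u+(I_hv)\theta$ is feasible for some $\theta\in\mathbf R^l$ with $|\theta|\le2|G(\mathcal X_h(u))|$.*

*Proof.* Put $\Gamma(\theta)=G(\mathcal X_h(u+(I_hv)\theta))$. On a small fixed ball about $0$, the perturbed control takes values in $U$, and $\|\nabla\Gamma-I\|\le1/2$ by Lemma 3.1. Since $\Gamma(0)$ is small, $\theta\mapsto\theta-\Gamma(\theta)$ is a contraction of the ball of radius $2|\Gamma(0)|$ into itself. □

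For use in Sect. 6, we allow the perturbed costs $C_\pi(x)=C(x)+\pi x$. In the next two statements, some or all of the $h_j$ may be zero.

**Lemma 3.3.** *Let $r$ be sufficiently small. Suppose that $h_j\to0$, $|\pi_j|\le r$, $\bar u_j\in\mathcal S$, $u_j\in T_{h_j}(\bar u_j)$, and $G(\mathcal X_{h_j}(u_j))\to0$. Suppose also that*

$$\lambda_j\mathcal X_{h_j}'(u_j)(w-u_j)\ge-\sigma_j\quad\text{for all } w\in T_{h_j}(\bar u_j),\tag{13}$$

*where $0\le\sigma_j\to0$, $\lambda_j=\nabla(\nu_{0j}C_{\pi_j}+\nu_jG)(\mathcal X_{h_j}(u_j))$, and $(\nu_{0j},\nu_j)$ is a unit vector with $\nu_{0j}\ge0$. Then a subsequence of $u_j$ converges in $L^2$ to an element of $\mathcal N_0$. If all $\sigma_j=0$, the convergence is uniform.*

*Proof.* We may assume that $\bar u_j\to\bar u\in\mathcal S$. Let $\bar z=(\bar x,\bar\psi)$, $\bar\nu$, and $v$ belong to $\bar u$. The constants in this proof do not depend on $r$ or $\bar u$.

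We first bound $\beta_j=\nu_j-\nu_{0j}\bar\nu$, assuming $l>0$. Put $A=\mathcal X_0'(\bar u)$. For large $j$, Lemma 3.1 gives $\mathcal X_{h_j}'(u_j)=A+O(r)$ and

$$\lambda_j=\nu_{0j}\bar\psi(1)+\beta_j\nabla G(\bar x(1))+O\big((\nu_{0j}+|\beta_j|)r\big).\tag{14}$$

In (13) take $w=I_{h_j}(\bar u_j+v\theta)$, where $|\theta|=r/\|v\|_{L^\infty}$ and $\beta_j\theta=-|\beta_j||\theta|$. This is allowed for $r<\rho$ and large $j$, and

$$w-u_j=v\theta-(u_j-\bar u)+o(1).$$

By (3) and (10), we have $\bar\psi(1)Av=0$ and $\bar\psi(1)A(u_j-\bar u)\ge0$. Also $\nabla G(\bar x(1))Av=I$, and

$$\nabla G(\bar x(1))A(u_j-\bar u)=G(\mathcal X_0(u_j))+O(r^2)=o(1)+O(r^2).$$

Thus (13) yields $r|\beta_j|\le c(\nu_{0j}+|\beta_j|)r^2+o(1)$. For small $r$, it follows that $|\beta_j|\le c\nu_{0j}r+o(1)$. In particular, $\nu_{0j}$ stays away from zero, and we divide (13) by it. By (14), we then have $|\lambda_j-\bar\psi(1)|\le cr$ for large $j$. If $l=0$, this last bound is immediate.

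Put $z_j=z_{h_j}(u_j,\lambda_j)$. By Lemma 3.1, $\|z_j-\bar z\|_{L^\infty}\le cr$. By (12) and the Arzelà-Ascoli theorem, a subsequence of $z_j$ converges uniformly to a continuous function $z$. For small $r$, the Legendre Condition makes $H(z_j(t),\cdot)$ and $H(z(t),\cdot)$ strongly convex, with modulus $\alpha/2$, on $U\cap B_{2r}(\bar u(t))$.

Let $w_j(t)$ minimize $H(z_j(t),\cdot)$ over $U\cap B_r(I_{h_j}\bar u_j(t))$, and let $u(t)$ minimize $H(z(t),\cdot)$ over $U\cap B_r(\bar u(t))$. These minimizers are unique. Since $U$ is convex, the set $U\cap B_r(y)$ depends continuously on $y\in U$. Hence $u$ is continuous and $w_j\to u$ uniformly. Strong convexity gives

$$\nabla_uH(z_j,u_j)(u_j-w_j)\ge\tfrac\alpha2|u_j-w_j|^2.$$

Taking $w=w_j$ in (13) and using (10), we get $\|u_j-w_j\|_{L^2}^2\le c\sigma_j$. This proves both convergence statements. The limit $u\in T_0(\bar u)$ is feasible by (11) and (12). □

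**Proposition 3.4.** *Let $r$ be sufficiently small.*

(a) *If $|\pi|\le r$ and $h\ge0$ is small, then $C_\pi\circ\mathcal X_h$ attains its minimum over $\mathcal N_h$. Moreover, $\omega(\eta)\to0$ as $\eta\to0$.*

(b) *If $u_j$ is such a minimizer for $(h_j,\pi_j)\to(0,0)$, then a subsequence converges uniformly to some $u^*\in\mathcal S$. Along any such subsequence, $u_j$ is eventually a local minimizer without the restriction to $\mathcal N_{h_j}$. It has a unique multiplier $\nu_j$, and $\nu_j\to\nu^*$. Its state and costate converge uniformly to $z^*$.*

*Proof.* For $h>0$, the set $\mathcal N_h$ is compact. For $h\ge0$, Lemma 3.2 applied to $I_h\bar u$, with $\bar u\in\mathcal S$, produces elements of $\mathcal N_h$ whose cost tends to $J^*$ as $h\to0$. This proves existence for small $h>0$.

For $h=0$, let $V$ be the infimum, and let $u_j\in T_0(\bar u_j)$ be feasible with $C_\pi(\mathcal X_0(u_j))\le V+\sigma_j^2$, where $0<\sigma_j\to0$. The function

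$$F_j(u)=\Big(\big(C_\pi(\mathcal X_0(u))-V+\sigma_j^2\big)_+^2+|G(\mathcal X_0(u))|^2\Big)^{1/2}$$

is positive and continuous on the closed subset $T_0(\bar u_j)$ of $L^2$, and $F_j(u_j)\le2\sigma_j^2$. Ekeland's principle [8] provides $\hat u_j\in T_0(\bar u_j)$ such that $F_j(\hat u_j)\le2\sigma_j^2$, $\|\hat u_j-u_j\|_{L^2}\le2\sigma_j$, and $\hat u_j$ minimizes $F_j+\sigma_j\|\cdot-\hat u_j\|_{L^2}$ over $T_0(\bar u_j)$. Differentiating along segments gives (13) at $\hat u_j$, with right side $-2r\sigma_j$.

By Lemma 3.3, a subsequence of $\hat u_j$, and hence of $u_j$, converges in $L^2$ to an element of $\mathcal N_0$. This limit is a minimizer. When $\pi=0$, it lies in $\mathcal S$, so $d(u_j)\to0$ along every minimizing sequence. The controls in (7) satisfy $J(u)-J^*\le\eta r$, and therefore $\omega(\eta)\to0$.

In (b), the Fritz John multiplier rule gives (13) with $\sigma_j=0$. So a subsequence converges uniformly to some $u^*\in\mathcal N_0$. The first paragraph of the proof shows that $J(u^*)\le J^*$, whence $u^*\in\mathcal S$. Eventually $\|u_j-I_{h_j}u^*\|_{L^\infty}<r$, so $u_j$ is an unrestricted local minimizer. The multiplier rule in the directions $\pm(I_{h_j}v)\theta$ now gives

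$$\nabla(\nu_{0j}C_{\pi_j}+\nu_jG)(\mathcal X_{h_j}(u_j))\,\mathcal X_{h_j}'(u_j)I_{h_j}v=0.$$

Since $\nabla G\,\mathcal X_{h_j}'(u_j)I_{h_j}v\to I$, we can take $\nu_{0j}=1$, and then $\nu_j$ is unique and tends to $\nu^*$. Lemma 3.1 completes the proof. □

## 4. Order of approximation for extremals

Fix $u^*\in\mathcal S$ and put $p^*=\psi^*(0)$. For $z$ near $z^*(t)$, the function $H(z,\cdot)$ is strongly convex on the part of $U$ near $u^*(t)$. It has there a unique minimizer $\mathbf u(z)$, which is characterized by (3) and is Lipschitz in $z$. This is the Control Uniqueness Property of [10], whose derivation uses only Smoothness and the Legendre Condition. The time $t$ merely selects a branch of $\mathbf u$, and nearby times select the same branch. Define

$$g(z)=\big(f(x,\mathbf u(z)),\,-\nabla_xH(z,\mathbf u(z))\big).$$

Let $P$ be a small closed ball about $p^*$. For $p\in P$, the *continuous extremal* is the solution of $z'=g(z)$ with $z(0)=(a,p)$. The *discrete extremal* $z_k=(x_k,\psi_k)$ is the solution of (4) and (6) with the same initial value and with $u_{ki}=\mathbf u(y_{ki},\chi_{ki})$. No terminal condition is imposed.

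For $h\ge0$, let $u_h(p)$ be the control of the extremal, and let $X_h(p)$ and $\Psi_h(p)$ be its final state and costate.

**Proposition 4.1.** *For small $P$ and $h$, the extremals exist on the whole interval. Their grid values, stage values, and controls are Lipschitz in $p$, uniformly in $h$. The bound*

$$\max_k|z_k-z(t_k)|\le c\varepsilon\quad\text{for all } p\in P\tag{15}$$

*holds with $\varepsilon=h$. It holds with $\varepsilon=h^\kappa$ if $U=\mathbf R^m$ and the scheme has order $\kappa$ for optimal control.*

*Proof.* Since $g$ is Lipschitz, the continuous extremals exist, stay near $z^*$, and are Lipschitz in $p$. Near them, the stage equations are uniquely solvable by contraction, and one step of the scheme has Lipschitz constant $1+ch$. The global error is therefore at most $c$ times the sum of the local errors. Each local error is $O(h^2)$ because $\sum b_i=1$. This proves all but the last assertion.

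If $U=\mathbf R^m$, the implicit function theorem applied to $\nabla_uH=0$ shows that $g$ has $\kappa-1$ Lipschitz derivatives. One step has the form $z+h\Phi(z,h)$, where $\Phi$ has $\kappa-1$ Lipschitz derivatives. Thus the numerical and exact steps both equal their Taylor polynomials of degree $\kappa$ in $h$, up to $O(h^{\kappa+1})$. These polynomials agree by the definition of order, so the local errors are $O(h^{\kappa+1})$. □

In the rest of this section and in Sect. 5, $\varepsilon=\varepsilon(h)\to0$ is any positive quantity for which (15) holds at each element of $\mathcal S$. Define the *defect*

$$\Delta(p)=\Psi_0(p)\big(X_h(p)-X_0(p)\big).$$

Although (15) gives no information about derivatives with respect to $p$, the defect has a small Lipschitz constant.

**Lemma 4.2.** *For $p,p'\in P$, we have $|\Delta(p)|\le c\varepsilon$ and $|\Delta(p)-\Delta(p')|\le c\varepsilon|p-p'|$.*

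*Proof.* The first bound follows from (15). Extremals satisfy (3), so (10) and the Lipschitz continuity of $\mathcal X_h'$ give

$$\Psi_h(p)\big(X_h(p')-X_h(p)\big)\ge-c|p'-p|^2,$$

both for $h>0$ and for $h=0$. Restrict all functions to a segment in $P$, and let a dot denote the derivative along it, which exists almost everywhere. Letting $p'$ tend to $p$ from both sides, we obtain $\Psi_h\dot X_h=\Psi_0\dot X_0=0$. Therefore

$$\dot\Delta=\dot\Psi_0(X_h-X_0)+(\Psi_0-\Psi_h)\dot X_h=O(\varepsilon).$$

Integration along the segment completes the proof. □

If $P$ and $h$ are small, $u_h(p)$ is interior to $U$ wherever $I_hv\ne0$. At those times $\nabla_uH=0$, so (10) gives

$$\Psi_h(p)\,\mathcal X_h'(u_h(p))\,I_hv=0,\qquad h\ge0.\tag{16}$$

We call $p$ *stationary for $(h,\pi)$ with multiplier $\nu$* if

$$G(X_h(p))=0,\qquad\Psi_h(p)=\nabla(C_\pi+\nu G)(X_h(p)).$$

Minimizers that converge to $u^*$ as in Proposition 3.4(b) satisfy (3) in the region where $H$ is strongly convex. Hence they eventually have the form $u_j=u_{h_j}(p_j)$, where $p_j$ is stationary and $p_j\to p^*$.

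The next lemma transfers a stationary point of either problem to a feasible control for the other.

**Lemma 4.3.** *Let $(h_1,h_2)$ be $(0,h)$ or $(h,0)$. Let $p\in P$ be stationary for $(h_1,\pi)$ with multiplier $\nu$, where $|\pi|\le1$ and $|\nu-\nu^*|\le1$. Then there is a control $w$, feasible for the mesh $h_2$, such that $\|w-u_{h_2}(p)\|_{L^\infty}\le c\varepsilon$ and*

$$
\begin{aligned}
C_\pi(\mathcal X_{h_2}(w))&=(C_\pi+\nu G)(X_{h_2}(p))+O(\varepsilon^2)\\
&=C_\pi(X_{h_1}(p))\pm\Delta(p)+O(\varepsilon^2).
\end{aligned}\tag{17}
$$

*The sign is $+$ if $h_2=h$ and $-$ if $h_2=0$.*

*Proof.* By (15), $G(X_{h_2}(p))=O(\varepsilon)$. Lemma 3.2 provides a feasible $w=u_{h_2}(p)+(I_{h_2}v)\theta$ with $\theta=O(\varepsilon)$. Put $\mathcal L=C_\pi+\nu G$. Stationarity and (15) give

$$\nabla\mathcal L(X_{h_2}(p))=\Psi_{h_2}(p)+O(\varepsilon).$$

By (16), the correction $(I_{h_2}v)\theta$ therefore changes $\mathcal L\circ\mathcal X_{h_2}$ by $O(\varepsilon^2)$. Since $\mathcal L=C_\pi$ at feasible endpoints, this is the first equality. The second follows from

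$$\mathcal L(X_{h_2})-\mathcal L(X_{h_1})=\Psi_{h_1}(X_{h_2}-X_{h_1})+O(\varepsilon^2)$$

and $\Psi_{h_1}=\Psi_0+O(\varepsilon)$. □

Finally, the control of an extremal determines its multipliers, up to the residual

$$R(p,\nu)=\Psi_0(p)-\nabla(C+\nu G)(X_0(p)).$$

**Lemma 4.4.** *For $p,p'\in P$ and $\nu,\nu'\in B_1(\nu^*)$,*

$$|p-p'|+|\nu-\nu'|\le c\big(\|u_0(p)-u_0(p')\|_{L^2}+|R(p,\nu)|+|R(p',\nu')|\big).$$

*Proof.* Let $Y=\mathcal X_0'(u_0(p))v$, and let $Z$ be the transition matrix over $[0,1]$ of the state equation linearized along the extremal. By Gronwall's inequality, $X_0$, $Y$, and $Z$ are Lipschitz functions of the control in $L^2$. From (16) and the costate equation,

$$\nu\,\nabla G(X_0)Y=-\big(\nabla C(X_0)+R\big)Y,\qquad p=\big(\nabla(C+\nu G)(X_0)+R\big)Z.$$

For small $P$, the matrix $\nabla G(X_0)Y$ is close to $I$. So $\nu$ and $p$ are Lipschitz functions of $(X_0,Y,Z,R)$. □

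## 5. Error estimate

*Proof of Theorem 2.1.* The qualitative assertions follow from Proposition 3.4. We prove (8) and (9) with $\varepsilon$ in place of $h^\kappa$. If no constant worked for all small $h$, there would be minimizers $u^h$, with $h\to0$, that violate one of the bounds for constants tending to infinity. It is therefore enough to prove the bounds along a subsequence of any sequence of minimizers with $h\to0$.

By Proposition 3.4, we may assume that $u^h\to u^*\in\mathcal S$ uniformly. Then $u^h=u_h(p^h)$, where $p^h$ is stationary for $(h,0)$ and $(p^h,\nu^h)\to(p^*,\nu^*)$. Lemma 4.3 gives a control $\tilde u$, feasible in (1), with

$$\|\tilde u-u_0(p^h)\|_{L^\infty}\le c\varepsilon,\qquad J(\tilde u)=J_h(u^h)-\Delta(p^h)+O(\varepsilon^2).\tag{18}$$

Since $\tilde u\to u^*$ uniformly, we have $\tilde u\in\mathcal N_0$ and $J(\tilde u)\ge J^*$.

Let $u^\circ\in\mathcal S$ be nearest to $\tilde u$ in $L^2$. Then $u^\circ\to u^*$ in $L^2$, and hence uniformly, because $\mathcal S$ is compact. So $u^\circ=u_0(p^\circ)$, where $p^\circ$ is stationary for $(0,0)$ with multiplier $\nu^\circ$, and $(p^\circ,\nu^\circ)\to(p^*,\nu^*)$. Applied to $p^\circ$, Lemma 4.3 produces a competitor in $\mathcal N_h$. Therefore

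$$J_h(u^h)\le J^*+\Delta(p^\circ)+c\varepsilon^2.\tag{19}$$

Since $|\Delta|\le c\varepsilon$, relations (18) and (19) prove (8). By the Lipschitz bound of Lemma 4.2, they also give

$$0\le J(\tilde u)-J^*\le c\varepsilon\big(\varepsilon+|p^h-p^\circ|\big).\tag{20}$$

We have $R(p^\circ,\nu^\circ)=0$ and, by (15), $R(p^h,\nu^h)=O(\varepsilon)$. Lemma 4.4 and (18) yield

$$|p^h-p^\circ|+|\nu^h-\nu^\circ|\le c\big(\varepsilon+d(\tilde u)\big).\tag{21}$$

If $d(\tilde u)>\varepsilon$, then (20) and (21) imply that $J(\tilde u)-J^*\le c\varepsilon\,d(\tilde u)$. By (7), we have in all cases

$$d(\tilde u)\le\varepsilon+\omega(c\varepsilon).$$

Let $z^\circ$ be the state and costate of $u^\circ$. Proposition 4.1 and the Lipschitz continuity of $\mathbf u$ give

$$|z_k^h-z^\circ(t_k)|+|\mathbf u(z_k^h)-u^\circ(t_k)|\le c\big(\varepsilon+|p^h-p^\circ|\big).\tag{22}$$

Together with (21), this is (9), with $u^\circ$ as the element of $\mathcal S$. □

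*Proof of Corollary 2.2.* In case (a), the definition (7) gives $\omega(\eta)\le(\eta/\gamma)^{1/(q-1)}$.

In case (b), $\mathbf u$ and $g$ are analytic, and hence so is

$$\Theta(p,\nu)=\big((C+\nu G)(X_0(p))-J^*\big)^2+|G(X_0(p))|^4+|R(p,\nu)|^4$$

near $(p^*,\nu^*)$. By Minimality, each nearby zero of $\Theta$ consists of the initial costate and multiplier of an element of $\mathcal S$. Łojasiewicz's inequality [1, Sect. 6] states that, near a zero, the absolute value of a real analytic function is at least a positive constant times a power of the distance to its zero set. We write this power as $2q$, with $q\ge2$. Nearby elements of $\mathcal S$ give the same function $\Theta$, so by compactness one $q$ serves for all of $\mathcal S$. It does not depend on the scheme.

In the preceding proof, now choose $(p^\circ,\nu^\circ)$ to be a zero of $\Theta$ nearest to $(p^h,\nu^h)$, and let $D$ be the distance between them. Relations (20) and (22) remain valid. By (15), (20), and the first equality in (17),

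$$D^{2q}\le c\,\Theta(p^h,\nu^h)\le c\varepsilon^2(\varepsilon+D)^2.$$

Thus $D\le c\varepsilon^{1/(q-1)}$, and (22) completes the proof. □

## 6. Lower bound

Let $\delta_h=\xi_N-e$ be the error of the scheme for $\xi'=\xi$, $\xi(0)=1$. We assume that

$$\lim_{h\to0}\delta_h/h^\kappa\ne0.\tag{23}$$

This holds whenever the stability function has order exactly $\kappa$. Examples are the explicit $\kappa$-stage schemes of order $\kappa$, and the Gauss schemes with $\kappa=2s$.

Given a polynomial row vector $\varphi$, we add three states to (1) and modify the cost:

$$
\begin{gathered}
\tau'=1,\quad\zeta'=\varphi(\tau)u,\quad\xi'=\xi,\qquad(\tau,\zeta,\xi)(0)=(0,0,1),\\
\text{minimize } C(x(1))+(\xi(1)-e)\zeta(1).
\end{gathered}\tag{24}
$$

Every control has the same cost in (24) as in (1). The feasible controls and the modulus $\omega$ are unchanged, and the four assumptions still hold.

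**Theorem 6.1.** *Assume the hypotheses of Theorem 2.1, condition (23), and $\mathcal S=\{u^*\}$. For sufficiently small $r$ and any $L\ge1$, there is a finite set of polynomials with the following property. For each sufficiently small $h$, the set contains a $\varphi$ such that every minimizer over $\mathcal N_h$ of the discretization of (24) satisfies*

$$\omega(Lh^\kappa)\le c\big(h^\kappa+|\psi_0^h-\psi^*(0)|\big).\tag{25}$$

*Here $\psi$ denotes the costate of the original state $x$.*

Since the error in $\xi$ is $\delta_h$, the total error in this problem is at least $c^{-1}(h^\kappa+\omega(Lh^\kappa))$, which matches (9).

*Proof.* We first use the classical fact that the Legendre Condition gives coercivity outside finitely many directions. For $u\in\mathcal N_0$, put $\delta u=u-u^*$ and $\delta x=x-x^*$. Since $G$ vanishes at both endpoints,

$$J(u)-J^*\ge\psi^*(1)\delta x(1)-c|\delta x(1)|^2.$$

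For small $r$, we also have

$$
\begin{aligned}
\psi^*(1)\delta x(1)&=\int_0^1\big(H(x,\psi^*,u)-H(z^*,u^*)-\nabla_xH(z^*,u^*)\delta x\big)\,dt\\
&\ge\tfrac\alpha8\|\delta u\|_{L^2}^2-c\|\delta x\|_{L^\infty}^2.
\end{aligned}
$$

Let $\mathcal K:L^2\to L^\infty$ be the solution operator of the linearized state equation. Then $\|\delta x-\mathcal K\delta u\|_{L^\infty}\le cr\|\delta u\|_{L^2}$. Since $\mathcal K$ is compact, its norm on the orthogonal complement of the polynomials of degree at most $D$ tends to zero as $D\to\infty$. Fix a large $D$, and let $\varphi_1,\dots,\varphi_M$ consist of a basis of these polynomials together with their negatives. Put

$$\mu_j(u)=\int_0^1\varphi_j\,\delta u\,dt,\qquad\mu(u)=\max_j\mu_j(u)\ge0.$$

For small $r$, the preceding bounds give

$$d(u)^2\le c\big(J(u)-J^*+\mu(u)^2\big)\quad\text{on }\mathcal N_0.\tag{26}$$

Add to (1) the states $\tau'=1$ and $\zeta_j'=\varphi_j(\tau)u$, $1\le j\le M$, with zero initial values. Their costates vanish at $u^*$, so Sects. 3 and 4 apply to the enlarged system. Below, $p$ denotes its full initial costate. Let $\mu_j^h(u)$ be the discrete final value of $\zeta_j$ minus $\zeta_j^*(1)$.

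Put $\varepsilon=Lh^\kappa$ and $\eta=K|\delta_h|$. By (23), a large fixed $K$ makes $\varepsilon/\eta$ as small as we wish for small $h$. Until the last step, the constants $c$ do not depend on $K$. Our finite set is $\{K\varphi_j\}$. Up to additive constants, the corresponding discretizations of (24) have the costs $J_h-\eta\mu_j^h$, $1\le j\le M$. These are costs of the form $C_\pi$ with $|\pi|=\eta$.

By Proposition 3.4(a), we can choose $\hat u\in\mathcal N_0$ and $j$ that jointly minimize $J(u)-\frac\eta2\mu_j(u)$. Then $\hat\mu:=\mu_j(\hat u)=\mu(\hat u)$. Comparison with $u^*$ and (26) give

$$0\le J(\hat u)-J^*\le\tfrac\eta2\hat\mu,\qquad d(\hat u)\le c(\eta+\hat\mu).\tag{27}$$

Suppose that $u\in\mathcal N_0$ and $J(u)-J^*\le\varepsilon d(u)$. Comparison of $u$ with $\hat u$ gives $\mu(u)\le\hat\mu+2(\varepsilon/\eta)d(u)$, while (26) gives $d(u)\le c(\varepsilon+\mu(u))$. For large $K$, it follows that

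$$\omega(\varepsilon)\le c(\varepsilon+\hat\mu).\tag{28}$$

By Proposition 3.4(b), $\hat u=u_0(\hat p)$ for small $h$, where $\hat p\to p^*$ is stationary for the cost perturbed by $-\frac\eta2\zeta_j$. Its residual $R$ has norm $\eta/2$. Lemma 4.4 and (27) therefore give $|\hat p-p^*|\le c(\eta+\hat\mu)$. By Lemma 4.3 and (27), some $w\in\mathcal N_h$ satisfies

$$J_h(w)-\tfrac\eta2\mu_j^h(w)\le J^*+\Delta(\hat p)+c\varepsilon^2,\qquad\mu_j^h(w)\ge\hat\mu-c\varepsilon.$$

Hence the minimum $V_h$ of $J_h-\eta\mu_j^h$ over $\mathcal N_h$ obeys

$$V_h\le J^*+\Delta(\hat p)-\tfrac\eta2\hat\mu+c\varepsilon\eta.$$

On the other hand, any minimizer has the form $u_h(p^h)$ with $p^h\to p^*$. Lemma 4.3 provides $\tilde u\in\mathcal N_0$ with $d(\tilde u)\le c(\varepsilon+|p^h-p^*|)$ and

$$V_h=J(\tilde u)-\eta\mu_j(\tilde u)+\Delta(p^h)+O(\varepsilon^2)\ge J^*+\Delta(p^h)-c\eta\big(\varepsilon+|p^h-p^*|\big).$$

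Combining the two bounds for $V_h$ with Lemma 4.2, we obtain

$$\tfrac\eta2\hat\mu\le c\varepsilon\hat\mu+c\eta\big(\varepsilon+|p^h-p^*|\big).$$

For large $K$, this gives $\hat\mu\le c(\varepsilon+|p^h-p^*|)$. Now fix $K$. By (6), the components of $p^h$ that belong to the added states are $O(\eta)=O(h^\kappa)$. So (28) yields (25). □

*Remark 6.2.* Under the hypotheses of Theorem 6.1, all the formulations (24) have error $O(h^\kappa)$ if and only if the cost grows quadratically near $u^*$. Sufficiency is Corollary 2.2(a). Conversely, such error bounds and (25) give $\omega(\eta)\le c\eta$ for all $\eta>0$, since $\omega$ is monotone and bounded. Taking $\eta=(J(u)-J^*)/d(u)$ gives $d(u)^2\le c(J(u)-J^*)$. For $l=0$, a second-order expansion of $J$ shows that this is equivalent to the coercivity assumed in [10].

## 7. Illustrations

The loss of order also occurs without the auxiliary states of (24). As usual, integral costs are put in the form (1) by means of one additional state. Let $W=(e^2-1)/2$, and let $F$ be smooth, with $F(0)=0$ and $F>0$ elsewhere. Consider

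$$\text{minimize }\ \frac12\int_0^1u^2\,dt+F(y)-\frac{y^2}{2W},\qquad x'=x+u,\quad x(0)=1,\quad y=x(1)-e.\tag{29}$$

Since $y=\int_0^1e^{1-t}u\,dt$, the cost equals

$$\tfrac12\|u-ye^{1-t}/W\|_{L^2}^2+F(y).$$

Our assumptions hold with $\mathcal S=\{0\}$, and coercivity fails if $F''(0)=0$.

The extremals solve the linear system $x'=x-\psi$, $\psi'=-\psi$, so that $x(1)=e-W\psi(1)$. A scheme with positive weights and order $\kappa$ for optimal control gives $x_N=e+\delta_h-W_h\psi_N$, where $W_h=W+O(h^\kappa)$. For a discrete minimizer, the state error $y_h=x_N-e$ tends to zero, and $\psi_N=F'(y_h)-y_h/W$. Under (23), we conclude that

$$F'(y_h)=(1+o(1))\,\delta_h/W.$$

If $F(y)=y^q/q$ with $q$ even, the cost has growth exponent $q$ and the error has order exactly $\kappa/(q-1)$. For instance, the classical fourth-order scheme has order $4/3$ when $q=4$.

If $F(y)=e^{-1/y^2}$, then $|y_h|\sim(\kappa\log(1/h))^{-1/2}$. So analyticity cannot be replaced by infinite differentiability in Corollary 2.2(b). In both cases the error in the cost is still $O(h^\kappa)$.

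For nonisolated minimizers, take (29) with $x,u\in\mathbf R^2$, $x(0)=a$, $y=x(1)-ea$, and $F(y)=(|y|^2-1)^2$. Now $\mathcal S$ is a circle, and coercivity fails at each of its points. The growth exponent is 2, so Corollary 2.2(a) gives the full order $\kappa$.

Finally, the Legendre Condition cannot be omitted. Consider

$$\text{minimize }\int_0^1(u^4+xu)\,dt-\tfrac12x(1)^2,\qquad x'=u,\quad x(0)=0.$$

The cost equals $\int_0^1u^4\,dt$, so the other three assumptions hold with $\mathcal S=\{0\}$. The discrete cost is

$$\sum_k\Big(h\sum_i b_iu_{ki}^4+\frac{h^2}2\sum_{i,j}(b_ia_{ij}+b_ja_{ji}-b_ib_j)u_{ki}u_{kj}\Big).$$

For an explicit scheme with positive weights, take $u_{k1}=\sqrt{b_1h}/2$ and all other stage controls zero. The resulting cost is $-b_1^3h^2/16$. Hence (8) fails for every such scheme when $\kappa\ge3$.

## 8. Control constraints

In the proofs of Theorem 2.1 and Corollary 2.2(a), the assumption $U=\mathbf R^m$ served only to identify $\varepsilon$ in (15). We therefore obtain a counterpart of [10, Thm. 7.2] without coercivity. It requires neither strict complementarity nor a finite number of junction points. Put $c_i=\sum_ja_{ij}$.

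**Theorem 8.1.** *Assume Minimality, Smoothness with $\kappa=2$, Controllability, and the Legendre Condition. Let $b_i>0$ and $\sum b_i=1$. Then the conclusions of Theorem 2.1 and Corollary 2.2(a) hold with $\kappa$ replaced by 1, the Hamiltonian being minimized locally over $U$. They hold with $\kappa=2$ if, in addition, $U$ is a polyhedron and*

$$0\le c_i\le1,\qquad\sum_jb_ja_{ji}=b_i(1-c_i),\qquad1\le i\le s.\tag{30}$$

*Proof.* The first assertion is the case $\varepsilon=h$ of Proposition 4.1. For the second, we prove (15) with $\varepsilon=h^2$.

Condition (30) implies $\sum_j\bar a_{ij}=c_i$ and $\sum b_ic_i=1/2$. Let $z$ be a continuous extremal and put $\phi(t)=g(z(t))$. A step started at $z(t_k)$ has stage values $z(t_k+c_ih)+O(h^2)$, so its local error is

$$\int_{t_k}^{t_{k+1}}\phi\,dt-h\sum_ib_i\phi(t_k+c_ih)+O(h^3).$$

The quadrature rule is exact for affine functions. Its error is thus at most $ch^2$ times the variation of $\phi'$ on $(t_k,t_{k+1})$. It remains to bound the total variation of $\phi'$, uniformly for $p\in P$.

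The point $\mathbf u(z)$ lies in the relative interior of a face of $U$, and is a stationary point of $H(z,\cdot)$ on the affine hull of that face. Fix $t_0$, and consider the finitely many faces that occur for $z$ arbitrarily near $z^*(t_0)$. By continuity, $u^*(t_0)$ is a stationary point of $H(z^*(t_0),\cdot)$ on each of their affine hulls. By the Legendre Condition and the implicit function theorem, each of these stationary points continues uniquely as a function of $z$ with a Lipschitz derivative.

Hence, for small $P$, finitely many relatively open intervals cover $[0,1]$ and have the following property. On each interval, every component of $\phi$ is a continuous selection from functions $\phi_1,\dots,\phi_M$ with $|\phi_i'|,|\phi_i''|\le L$. The intervals, $M$, and $L$ do not depend on $p$.

We now use the argument of the mixing lemma of Veselý and Zajíček [16, Lem. 4.8]. Denote the component again by $\phi$, and put

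$$\Lambda(t)=\sum_{i<j}|\phi_i(t)-\phi_j(t)|+(M^2+1)Lt^2.$$

Write $D_\sigma w=w(t+\sigma)+w(t-\sigma)-2w(t)$. Since $D_\sigma|\phi_i-\phi_j|\ge-2L\sigma^2$, the function $\Lambda$ is convex.

At an interior point $t$, choose indices $i,j$ and a sequence $\sigma\downarrow0$ along which $\phi(t+\sigma)=\phi_i(t+\sigma)$ and $\phi(t-\sigma)=\phi_j(t-\sigma)$. By continuity, $\phi_i(t)=\phi_j(t)=\phi(t)$. Therefore

$$D_\sigma\phi=D_\sigma\phi_j+(\phi_i-\phi_j)(t+\sigma)\ge-L\sigma^2-D_\sigma|\phi_i-\phi_j|,$$

and so $D_\sigma(\phi+\Lambda)\ge0$ along the sequence. A continuous function whose upper second symmetric derivative is everywhere nonnegative is convex [17, Chap. I, Sect. 10]. Thus $\phi=(\phi+\Lambda)-\Lambda$ is a difference of convex functions with uniformly bounded Lipschitz constants, and $\phi'$ has uniformly bounded variation. □

## References

1. E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
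2. J. F. Bonnans, J. Laurent-Varin, Computation of order conditions for symplectic partitioned Runge-Kutta schemes with application to optimal control. Numer. Math. **103**, 1–10 (2006)
3. J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems. Springer, New York, 2000
4. W. Choi, Y.-P. Choi, A sharp error analysis for the discontinuous Galerkin method of optimal control problems. arXiv:1905.12816
5. R. Cibulka, A. L. Dontchev, A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization. J. Math. Anal. Appl. **457**, 1247–1282 (2018)
6. A. L. Dontchev, W. W. Hager, A. B. Poore, B. Yang, Optimality, stability and convergence in nonlinear control. Appl. Math. Optim. **31**, 297–326 (1995)
7. A. L. Dontchev, W. W. Hager, V. M. Veliov, Second-order Runge-Kutta approximations in control constrained optimal control. SIAM J. Numer. Anal. **38**, 202–226 (2000)
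8. I. Ekeland, On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
9. M. Falcone, R. Ferretti, Discrete time high-order schemes for viscosity solutions of Hamilton-Jacobi-Bellman equations. Numer. Math. **67**, 315–344 (1994)
10. W. W. Hager, Runge-Kutta methods in optimal control and the transformed adjoint system. Numer. Math. **87**, 247–282 (2000)
11. J. L. Haunschmied, A. Pietrus, V. M. Veliov, The Euler method for linear control systems revisited. In: Large-Scale Scientific Computing, Lecture Notes in Comput. Sci. **8353**, pp. 90–97. Springer, 2014
12. J. Lang, B. A. Schmitt, Implicit Peer triplets in gradient-based solution algorithms for ODE constrained optimal control. arXiv:2303.18180
13. J. E. Marsden, M. West, Discrete mechanics and variational integrators. Acta Numerica **10**, 357–514 (2001)
14. J. M. Sanz-Serna, Symplectic Runge-Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more. SIAM Review **58**, 3–33 (2016)
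15. A. Schwartz, E. Polak, Consistent approximations for optimal control problems based on Runge-Kutta integration. SIAM J. Control Optim. **34**, 1235–1269 (1996)
16. L. Veselý, L. Zajíček, Delta-convex mappings between Banach spaces and applications. Dissertationes Math. **289** (1989)
17. A. Zygmund, Trigonometric Series, Vol. I, 2nd ed. Cambridge University Press, 1959
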